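# Generate-Rank-Verify with a Quota: The Star Number Is Paid Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative active search, a policy samples candidates cheaply and calls an expensive verifier until one is accepted. Dughmi, Haghifam and Kalayci showed that the optimal competitive ratio for a binary concept class is of order $\min\{s,\gamma\}$, where $s$ is the centered star number and $\gamma$ is the ratio of verification cost to generation cost. We ask whether this overhead recurs when $k$ verified responses are required. For every class with $s\le\gamma$ it does not: the optimal ratio is $\Theta(1+s/k)$, with universal constants. Our policy pays the distribution-aware cost plus an additive term, and it needs only that some concept lie inside the set of correct responses. For probabilistic concepts whose superlevel sets belong to the class, we prove the ratio $O(1+s\ln^3(2s)/k)$. Finally, every binary class has optimal ratio $\Theta(1)$, $\Theta(1+\gamma/k)$ or $\Theta(\gamma)$, as determined by its centered star number and VC dimension.

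## 1 Introduction

Generate–verify pipelines often need several correct responses to one prompt. For example, training sets for mathematical reasoning can be built by sampling until each prompt has a prescribed number of accepted solutions [TZW+24].

Dughmi, Haghifam and Kalayci [DHK26] model the search for a single response and compare a policy with an oracle that knows the instance. They obtain a constant ratio when the chance of acceptance is monotone in a reward score. For binary concept classes they show that the best ratio is $\Theta(\min\{s,\gamma\})$. Restarting their policy $k$ times gives the same ratio for $k$ responses.

In the single-response problem, every label that a policy can act on is negative, because the first positive ends the search. With a quota, a policy can also learn from its successes. It is not obvious that this helps, since in a rich class one positive may say almost nothing about the next. This raises our question: is the centered star number a cost per response, or a cost per prompt?

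### 1.1 Contributions

Write $\rho_k$ for the optimal competitive ratio with quota $k$.

1. **An additive overhead.** The oracle's cost is exactly linear in $k$ (Theorem 3.1). For every binary class with finite $s$,
$$1+\frac{\min\{s,\gamma\}-1}{6k}\;\le\;\rho_k\;\le\;1+378\,\frac sk\Big(1+\ln\Big(1+\frac ks\Big)\Big)$$
(Theorems 4.2 and 6.1). Hence $\rho_k=\Theta(1+s/k)$ whenever $s\le\gamma$.

2. **A pool theorem for arbitrary labels.** In a pool of any size, $O(s\ln(2+k/s))$ failed verifications suffice, in expectation, to find $k$ positives or to exhaust every all-positive concept (Theorem 4.1). The best earlier bound we know is $O(s\log n)$, for a pool of $n$ points labeled by a concept in the class [DPR26]. Pruning the pool improves that bound to $O(s\log(2sk))$. At $k=s$, ours is the optimal $O(s)$.

3. **Probabilistic concepts.** The overhead is still paid once, up to a factor $\ln^3(2s)$, when acceptance is random and the class describes only the superlevel sets of the success function (Theorem 5.1).

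4. **A trichotomy.** Classes with $s=\infty$ all have ratio $\Theta(\gamma)$ when $k=1$. A quota separates them: the ratio is $\Theta(1+\gamma/k)$ if the VC dimension is finite, and $\Theta(\gamma)$ otherwise (Corollary 6.4).

Appendix A discusses related work and the sources of our techniques.

## 2 Problem Setup

We use the model of [DHK26] and change only the stopping rule. Each response has a cheap feature in a space $\mathcal Z$, such as a reward score or an embedding. An *instance* consists of a distribution $\mathcal D$ on $\mathcal Z$ and a function $h^\star:\mathcal Z\to[0,1]$ with $\mathbb E_{\mathcal D}[h^\star]>0$. The draws $(Z_i,V_i)$ are i.i.d., with $Z_i\sim\mathcal D$ and $V_i\mid Z_i\sim\mathrm{Bernoulli}(h^\star(Z_i))$.

**Definition 2.1 (Search with quota $k$).** At each step, a randomized policy either pays $1$ to generate the next draw and see $Z_i$, or pays $\gamma\ge1$ to verify a generated, unverified draw and see $V_i$. It stops once $k$ distinct draws have been verified positive. Its cost is $J=N_{\rm rew}+\gamma N_{\rm ver}$, where $N_{\rm rew}$ and $N_{\rm ver}$ count the two actions, and $J=\infty$ if it never stops. A verification that returns $0$ is a *failure*.

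Let $J_k^\star$ be the least expected cost of a policy that knows the instance. For a class $\mathcal C\subseteq[0,1]^{\mathcal Z}$, define
$$\rho_k(\mathcal C)=\inf_{\text{policies}}\ \sup_{\mathcal D,\ h^\star\in\mathcal C}\ \frac{\mathbb E[J]}{J_k^\star},$$
where policies know only $\mathcal C$, $\gamma$ and $k$.

**Definition 2.2 (Stars).** Let $\mathcal F$ be a family of sets. A finite set $S$ is a *star* of $\mathcal F$ if every $x\in S$ has a *witness* $A\in\mathcal F$ with $A\cap S=\{x\}$. The *centered star number* $s(\mathcal F)$ is the supremum of the sizes of stars [Han24, DHK26].

Throughout, $\mathcal H$ is a binary class containing a nonzero concept. We identify concepts with their positive sets and write $s=s(\mathcal H)\ge1$. Passing to a subfamily, or to a trace $\mathcal F|_R=\{A\cap R:A\in\mathcal F\}$, cannot increase the star number. We make the usual assumption that the trace of $\mathcal H$ on a sample depends measurably on the sample.

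Our bounds use the function
$$\Phi(a,b)=a\big(1+\ln(1+b/a)\big),\qquad \Phi(0,b)=0.$$
It is nondecreasing in both arguments, concave in $a$, and positively homogeneous. It satisfies $a\le\Phi(a,b)\le a+b$.

## 3 Distribution-Aware Benchmark

A policy that knows the instance gains nothing from a quota. The case $k=1$ below is Theorem 3.2 of [DHK26]. The proof is in Appendix B.

**Theorem 3.1.** Let $\tau^\star\in(0,1)$ be the unique solution of $\gamma\,\mathbb E[(h^\star(Z)-\tau^\star)_+]=\tau^\star$. Then $J_k^\star=k\gamma/\tau^\star=kJ_1^\star$. If $h^\star$ is binary with positive mass $p$, then $J_k^\star=k(1/p+\gamma)$.

## 4 Harvest: A Policy with Additive Overhead

Our policy rests on a result about finite pools. Let $\mathcal F$ be a family of subsets of a finite set $X$, and let $Y\subseteq X$ be an arbitrary hidden set of positives. Define
$$\operatorname{core}(Y)=\bigcup\{A\in\mathcal F:A\subseteq Y\}.$$
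A procedure that queries membership in $Y$ is *$k$-complete* if, for every $Y\subseteq X$ and every outcome of its coins, it queries $k$ distinct points of $Y$ or queries all of $\operatorname{core}(Y)$. When $Y\in\mathcal F$, this means that it finds at least $\min\{k,|Y|\}$ positives.

**Theorem 4.1.** Every $(X,\mathcal F)$ has a randomized $k$-complete procedure that makes at most $376\,\Phi(s(\mathcal F),k)$ failures in expectation, for every $Y\subseteq X$.

> **Algorithm 1: Harvest.** Stop as soon as $k$ positives have been verified.
>
> 1. Generate $n=\lceil\gamma s\rceil$ draws.
> 2. Run the procedure of Theorem 4.1 on $X=[n]$ with the trace of $\mathcal H$.
> 3. For $t=n+1,n+2,\dots$, generate $Z_t$. Verify it if some concept in $\mathcal H$ contains $Z_t$ and avoids the features of all earlier failures.

**Theorem 4.2.** Let $s<\infty$, and let $(\mathcal D,h^\star)$ be any instance. Suppose $g\in\mathcal H$ satisfies $g\le h^\star$ and $p=\mathbb E[g(Z)]>0$. Put $M=k(1/p+\gamma)$. Then Harvest satisfies
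$$\mathbb E[J]\le M+378\,\gamma s\Big(1+\ln\Big(1+\frac{M}{\gamma s}\Big)\Big).$$
In particular, $\rho_k(\mathcal H)\le1+378\,\Phi(s,k)/k$.

**Remark 4.3.** If $h^\star\in\mathcal H$, we may take $g=h^\star$, so that $M=kJ_1^\star$. The cost is then $O(kJ_1^\star+\gamma s)$. Up to a constant factor, not knowing the instance costs $s$ extra verifier calls in total.

### 4.1 Main ideas behind Harvest

Call a point *live* if it belongs to a concept that avoids all failures so far. A leave-one-out argument shows that the $t$-th draw is live and negative with probability at most $s/t$. Line 3 alone would therefore pay about $s$ failures for each doubling of the sample, including the many doublings before positives become common. Theorem 4.1 handles those early doublings together.

The proof of Theorem 4.1 compares independent runs. Draw the labels from a prior and query a random sample. Let $R$ be the set of points that rarely stay live. Independent runs leave almost disjoint live parts of $R$, so their stars can be merged into one star. A typical run therefore leaves a star number of only $s/6$ on $R$, and we can recurse there.

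The points outside $R$ are left to an optimal procedure for the original problem. We choose the sampling distribution, by a fixed-point argument, to match the locations of that procedure's own failures. The sample then eliminates most of those failures, which gives an inequality bounding the optimal cost by a fraction of itself plus $O(\Phi(s,k))$. The full proofs are in Appendix C.

## 5 Probabilistic Concept Classes

Let $\widetilde{\mathcal H}$ consist of all $h:\mathcal Z\to[0,1]$ such that $\{h\ge u\}$ is empty or belongs to $\mathcal H$ for every $u\in(0,1]$.

If $\mathcal H$ is the class of up-sets of a partial order, then $\widetilde{\mathcal H}$ is the class of monotone success functions and $s$ is the width of the order. The real line gives the monotone class of [DHK26], with $s=1$.

**Theorem 5.1.** Let $s<\infty$. There is a policy with the following guarantee on every instance. If $g\in\mathcal H$ and $\tau\in(0,1]$ satisfy $\tau g\le h^\star$ and $p=\mathbb E[g(Z)h^\star(Z)]>0$, then
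$$\mathbb E[J]\le C\Big(\frac kp+\frac{\gamma\,(k+s\ln^3(2s))}{\tau}\Big)$$
for a universal constant $C$. In particular, $\rho_k(\widetilde{\mathcal H})=O(1+s\ln^3(2s)/k)$.

Here a failure no longer rules out any concept, so the proof (Appendix D) tracks information instead of live points. Suppose no remaining point belongs to $g$ with posterior probability above $\theta$. The star number then bounds the entropy of an approximation to $g$ by $\theta s$, up to logarithms. Verifying the most likely point either succeeds with probability $\Omega(\tau)$ or reduces this uncertainty by $\Omega(\theta\tau)$. The factor $\theta$ cancels, so only about $s/\tau$ steps are of the second kind.

## 6 Learning-Theoretic View of Search with a Quota

Every policy must pay the overhead once. The proofs for this section are in Appendix E.

**Theorem 6.1.** Every binary class satisfies
$$\rho_k(\widetilde{\mathcal H})\ge\rho_k(\mathcal H)\ge1+\frac{\min\{s,\gamma\}-1}{6k}.$$

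Together with Theorem 4.2 and $\Phi(s,k)\le s+k$, this answers our question.

**Corollary 6.2.** If $s\le\gamma$, then $\frac16(1+s/k)\le\rho_k(\mathcal H)\le379(1+s/k)$ for every $k$.

### 6.1 Infinite star number

When $s=\infty$, the effect of a quota is decided by the VC dimension $d$ of $\mathcal H$.

**Theorem 6.3.** Every binary class has $\rho_k(\mathcal H)\le1+\gamma$. If $1\le d<\infty$, then $\rho_k(\mathcal H)\le1536(1+\gamma d/k)$. If $d=\infty$, then $\rho_k(\mathcal H)\ge\gamma/24$ for every $k$.

A shattered set is a star, so $d\le s$. Theorems 4.2, 6.1 and 6.3 now give a complete list of rates.

**Corollary 6.4.** Every binary class falls in exactly one row below. The rates are uniform over $\gamma\ge1$ and $k\ge1$.

| Condition | $\rho_k(\mathcal H)$ | Constants depend on | Example |
|---|---|---|---|
| $s<\infty$ | $\Theta(1)$ | $s$ | thresholds on $\mathbb R$ |
| $s=\infty,\ d<\infty$ | $\Theta(1+\gamma/k)$ | $d$ | halfspaces in $\mathbb R^2$ |
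| $d=\infty$ | $\Theta(\gamma)$ | nothing | up-sets of $\mathbb R^2$ |

**Remark 6.5.** Dughmi et al. show that active learning implies active search, and that the converse fails. Quotas give a different equivalence between search and learning. A class is PAC learnable exactly when $\limsup_{k\to\infty}\rho_k(\mathcal H)$ is bounded independently of $\gamma$.

## 7 Conclusion and Limitations

For binary classes with $s\le\gamma$, the centered star number is a cost per prompt, and the optimal ratio is $\Theta(1+s/k)$. Three gaps remain:

- We do not know whether the logarithm in the additive term of Theorem 4.2 is needed.
- The bounds for probabilistic classes with $s\le\gamma$ differ by a factor of up to $\ln^3(2s)$.
- For $s>\gamma$, the binary bounds differ by a factor of up to $d$.

Our policies are built from minimax strategies, and we do not claim that they are computationally efficient. The quota counts distinct draws, so it does not enforce diversity among responses.

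## A Related Work

**Active search.** The model, the hitting-set bound (Lemma D.2), the use of doubling budgets and the hard instance in Theorem 6.1 come from [DHK26]. Jiang, Garnett and Moseley [JGM19] study quotas in a fixed pool with a known probabilistic model. Our guarantees assume no prior and charge for generation.

**Active learning and one-sided costs.** The star number was introduced in [HY15]. Line 3 of Harvest is a one-sided form of the disagreement rule of [CAL94], and Lemma C.1 is the familiar leave-one-out bound for that rule (see [Han16]). Charging only for negative labels is the auditing model of [SSS13].

The closest work to Theorem 4.1 is that of Devale, Phillips and Ramaswami [DPR26]. Their procedure is deterministic and finds all positives in a realizable pool with $O(s\log n)$ failures. Ours is randomized and assumes that the labels are fixed in advance. They also classify apple-tasting rates using $s$, $d$ and a third dimension, which is a precedent for Corollary 6.4 under a different objective.

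**Unions of independent sets.** The centered star number is called non-redundancy in [BG25], and it is the size of the largest moonflower in [LMW26]. Both papers bound entropy by taking unions of independent sparse sets, following Gilmer [Gil22]. Lemma D.3 is a version of their argument, and Lemma C.2 applies a related idea directly to star numbers. Trading reward against information, with a quantized target, follows [RV16, DV18].

## B Appendix of Section 3

**Proof of Theorem 3.1.** The function $\tau\mapsto\gamma\mathbb E[(h^\star-\tau)_+]-\tau$ is continuous and strictly decreasing. It is positive at $0$ and negative at $1$, so $\tau^\star$ is well defined.

Consider a policy with finite expected cost. The expected sum of $h^\star(Z_i)$ over verified draws equals the expected number of successes, which is $k$. By Wald's identity,
$$k-\tau^\star\mathbb E[N_{\rm ver}]=\mathbb E\!\!\sum_{i\text{ verified}}\!\!(h^\star(Z_i)-\tau^\star)\le\mathbb E\!\!\sum_{i\le N_{\rm rew}}\!\!(h^\star(Z_i)-\tau^\star)_+=\frac{\tau^\star}{\gamma}\mathbb E[N_{\rm rew}].$$
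This rearranges to $\mathbb E[J]\ge k\gamma/\tau^\star$. Equality holds for the policy that immediately verifies exactly the draws with $h^\star(Z_i)\ge\tau^\star$. For binary $h^\star$, the equation $\gamma p(1-\tau^\star)=\tau^\star$ gives $\gamma/\tau^\star=1/p+\gamma$. ∎

## C Appendix of Section 4

For a family $\mathcal F$ and a set $N$, the *live set* is
$$L(N)=\bigcup\{A\in\mathcal F:A\cap N=\emptyset\}.$$
Adding to $N$ a point outside $L(N)$ does not change which members avoid $N$.

**Lemma C.1.** Let $(x_1,y_1),\dots,(x_t,y_t)$ be i.i.d. labeled points, and let $s(\mathcal F)\le s$. Call index $i$ *essential* if $y_i=0$ and $x_i\in L(\{x_j:j\ne i,\ y_j=0\})$. For every event $E$ that is invariant under permutations of the $t$ pairs,
$$\Pr(t\text{ is essential, and }E)\le\frac st\Pr(E).$$

*Proof.* Each essential point lies in a member of $\mathcal F$ that avoids the points at all other essential indices. The essential points are therefore distinct and form a star, so there are at most $s$ of them. Now average over the $t$ indices. ∎

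**Lemma C.2.** Let $\mathcal G$ be a random subfamily of a family $\mathcal F$ on a finite set. Let $R$ be a fixed set with $\Pr(x\in\bigcup\mathcal G)\le1/16$ for every $x\in R$. Then $\mathbb E[s(\mathcal G|_R)]\le s(\mathcal F)/6$.

*Proof.* Take independent copies $\mathcal G_1,\dots,\mathcal G_{16}$, and let $S_i\subseteq R$ be a largest star of $\mathcal G_i|_R$. Keep a point of $S_i$ if it lies outside $\bigcup\mathcal G_j$ for all $j\ne i$. Since $S_j\subseteq\bigcup\mathcal G_j$, points kept from different copies are distinct.

The witness in $\mathcal G_i$ of a point of $S_i$ avoids the rest of $S_i$. It also avoids every point kept from another copy. Thus the kept points form a star of $\mathcal F$.

Given $\mathcal G_i$, each point of $S_i$ is kept with probability at least $(15/16)^{15}$. Hence
$$s(\mathcal F)\ge16\,(15/16)^{15}\,\mathbb E[s(\mathcal G|_R)]\ge6\,\mathbb E[s(\mathcal G|_R)].\qquad∎$$

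### Proof of Theorem 4.1

Fix $k$. Repeated queries are answered from memory, so each pool has finitely many deterministic $k$-complete procedures. Let $v(X,\mathcal F)$ be the least worst-case expected number of failures of a randomized one. Fix an optimal procedure for every pool. If $s(\mathcal F)=0$, every core is empty and $v(X,\mathcal F)=0$.

**Step 1: An extremal pool.** Fix $n$. Up to renaming, there are finitely many pools with $|X|\le n$ and $s(\mathcal F)\ge1$. Choose one that maximizes $v(X,\mathcal F)/\Phi(s(\mathcal F),k)$, and call the maximum $c$. In this proof, write $s=s(\mathcal F)$, $\Phi=\Phi(s,k)$ and $v=c\Phi$. It suffices to show that $c\le376$, and we may assume $v>0$.

Let $\mathcal T$ be the optimal procedure for this pool. By the minimax theorem, there is a distribution $\pi$ of $Y$ under which every $k$-complete procedure makes at least $v$ expected failures. Below, $Y\sim\pi$. Set
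$$r=4096(s+k),\qquad\delta=\frac{s}{1024(s+k)}.$$

**Step 2: A competing procedure.** Given a distribution $w$ on $X$, run the following three stages with independent coins.

**(a)** Draw $r$ points i.i.d. from $w$. Query each in turn if it is live with respect to the failures so far. Let $N$ be the final set of failures. Define the deterministic quantities
$$\ell(x)=\Pr(x\in L(N)),\qquad\nu(x)=\Pr(x\in L(N)\setminus Y).$$

**(b)** Draw $\lambda$ uniformly from $[1/32,1/16]$ and set $R=\{x:\ell(x)\le\lambda\}$. Run the optimal procedure for the pool $R$ with the family
$$\mathcal F'=\{A\cap R:A\in\mathcal F,\ A\cap N=\emptyset\}.$$
Let $P$ be the set of positives that it queries.

**(c)** Simulate $\mathcal T$ on the hidden set
$$Y'=P\cup\big((Y\cap L(N))\setminus R\big).$$
This requires a real query only when $\mathcal T$ asks about a point of $L(N)\setminus R$.

This procedure is $k$-complete. To see this, suppose $|P|<k$, and let $A\in\mathcal F$ satisfy $A\subseteq Y$. Then $A$ avoids $N$, so $A\subseteq L(N)$ and $A\cap R\in\mathcal F'$. Completeness in stage (b) gives $A\cap R\subseteq P$, and hence $A\subseteq Y'$. Thus $\operatorname{core}(Y)\subseteq\operatorname{core}(Y')$. Every point of $Y'$ that $\mathcal T$ asks about is a positive that has really been queried, so completeness of $\mathcal T$ proves the claim.

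**Step 3: Choosing $w$.** Let
$$f_w(x)=\Pr(\mathcal T\text{ asks about }x\text{ in stage (c), and }x\notin Y').$$
The set $Y'$ is independent of the coins of $\mathcal T$, so $\sum_xf_w(x)\le v$.

The map $w\mapsto f_w$ is continuous. Indeed, the law of $(Y,N)$ is polynomial in $w$, and so is $\ell$. The set $R$ is independent of $(Y,N)$, and its law is continuous in $\ell$ because $\lambda$ has a density. Given $(Y,N,R)$, nothing else depends on $w$.

Apply Brouwer's theorem to the following map of the simplex to itself:
$$w\longmapsto\frac{f_w}{v}+\Big(1-\sum_x\frac{f_w(x)}v\Big)\mathrm{Unif}(X).$$
From now on, $w$ is a fixed point. It satisfies
$$f_w(x)\le v\,w(x)\quad\text{for all }x.\tag{1}$$

**Step 4: The cost of stage (a).** Skipped points are not live, so the live set is always the one determined by all negative points sampled so far. Apply Lemma C.1 conditionally on $Y$. The expected number of failures in stage (a) is at most
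$$\sum_{t\le r}\min\{1,s/t\}\le s\big(1+\ln(r/s)\big)\le10\,\Phi.$$
Applying the lemma to one further sample gives $\sum_xw(x)\nu(x)\le s/(r+1)$. Define
$$U=\{x:\nu(x)>\delta\},\qquad B=\{x:\nu(x)\le\delta,\ \ell(x)>1/32\}.$$
By Markov's inequality, $w(U)\le1/4$.

**Step 5: The case $|B|<1024k$.** Condition on $\lambda$ and apply Lemma C.2 to the members of $\mathcal F$ that avoid $N$. This gives $\mathbb E[s(\mathcal F')]\le s/6$. By extremality and concavity, the expected number of failures in stage (b) is at most
$$c\,\mathbb E[\Phi(s(\mathcal F'),k)]\le c\,\Phi(s/6,k)\le\frac{1+\ln6}{6}\,c\,\Phi\le\frac v2.$$

A real failure at $x$ in stage (c) requires $x\notin R$, and hence $\ell(x)>1/32$. Its probability is at most $\min\{f_w(x),\nu(x)\}$. By (1), the expected number of real failures in stage (c) is at most
$$v\,w(U)+\delta|B|\le v/4+s.$$
The total over the three stages is at least $v$, by the choice of $\pi$. Therefore $v\le11\Phi+3v/4$, which gives $c\le44$.

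**Step 6: The case $|B|\ge1024k$.** Fix $B'\subseteq B$ of size $1024k$, and use a different procedure. Run stage (a) and then query all of $B'\cap L(N)$. If fewer than $k$ positives have been found, run $\mathcal T$ on $Y$ with fresh coins. This procedure is $k$-complete.

The queries in $B'$ cause at most $\delta|B'|\le s$ expected failures. Each $x\in B'$ lies in $L(N)\cap Y$ with probability $\ell(x)-\nu(x)\ge31/1024$. The fraction of $B'$ that lies in $L(N)\cap Y$ is therefore at least $1/1024$ with probability at least $30/1024$. On that event we have found $k$ positives. Hence
$$v\le11\Phi+(1-30/1024)\,v,$$
which gives $c\le376$. Since $n$ was arbitrary, the theorem follows. ∎

### Proof of Theorem 4.2

**Step 1: Failures in line 3 are essential.** Suppose line 2 ends with fewer than $k$ positives and with failure set $N$. With the same coins, the pool procedure would behave identically on the hidden set $[n]\setminus N$, whose core is $L(N)$. It has therefore queried all of $L(N)$.

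Thus no unverified draw of the initial pool lies in a concept that avoids the failures. The same holds for every draw skipped in line 3. Consequently, a concept avoids all failures before time $t>n$ exactly when it avoids all negative draws before time $t$. A failure at time $t>n$ therefore means that $t$ is essential among the first $t$ draws.

**Step 2: Counting those failures.** Let $T$ be the index of the $k$-th draw in $g$, so that $\mathbb E[T]=k/p$. Every draw in $g$ is positive, so $g$ avoids all failures. Every draw in $g$ is therefore verified unless the policy has already stopped. Hence $N_{\rm rew}\le\max\{n,T\}$, and a failure at time $t>n$ requires $T>t$.

The event $\{T>t\}$ is symmetric in the first $t$ draws. By Lemma C.1 and Jensen's inequality, the expected number of failures in line 3 is at most
$$\sum_{t>n}\frac st\Pr(T>t)\le s\,\mathbb E\ln\Big(1+\frac Tn\Big)\le s\ln\Big(1+\frac{M}{\gamma s}\Big).$$

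**Step 3: The total cost.** Exactly $k$ verifications succeed. By Theorem 4.1,
$$\mathbb E[J]\le n+\frac kp+\gamma k+376\,\gamma\,\Phi(s,k)+\gamma s\ln\Big(1+\frac M{\gamma s}\Big).$$
We have $n\le2\gamma s$ and $\gamma\Phi(s,k)=\Phi(\gamma s,\gamma k)\le\Phi(\gamma s,M)$. Therefore $\mathbb E[J]\le M+378\,\Phi(\gamma s,M)$, as claimed.

For $g=h^\star$ we have $M=J_k^\star\ge\gamma k$. The bound on $\rho_k$ follows from $\Phi(\gamma s,M)/M=\Phi(\gamma s/M,1)\le\Phi(s,k)/k$. ∎

## D Appendix of Section 5

Put $\Lambda=\ln(33s^2k)$ and $Q=16(6k+216s\Lambda^3)$. Considering the cases $k\le s^2$ and $k>s^2$ separately shows that $Q=O(k+s\ln^3(2s))$. We write $\operatorname{Ent}$ for entropy in nats.

**Lemma D.1 (Doubling).** A policy runs independent rounds $b=1,2,4,\dots$. Suppose round $b$ costs at most $ab$, and finds $k$ positives with probability at least $3/4$ whenever $b\ge b_0\ge1$. Then $\mathbb E[J]\le6ab_0$.

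*Proof.* Let $b_1\le2b_0$ be the first power of two that is at least $b_0$. Earlier rounds cost at most $ab_1$ in total. The remaining rounds have expected cost at most $ab_1\sum_{i\ge0}2^i4^{-i}=2ab_1$. ∎

**Lemma D.2 ([DHK26]).** On a finite set, some set of at most $s(\mathcal F)$ points meets every nonempty member of $\mathcal F$.

*Proof.* An inclusion-minimal such set is a star. ∎

**Lemma D.3.** Let $\mathcal F$ be a family on at most $\sigma\ge1$ points, with $s(\mathcal F)\le s$. Let $A$ be a random member that contains each point with probability at most $\theta\in(0,1]$. Then
$$\operatorname{Ent}(A)\le8\theta s\ln^2(\sigma+1)+1.$$

*Proof.* Order the points. Let $p_i$ be the probability that $i\in A$, conditional on the membership of the earlier points. Put $G=\sum_i\mathbb E[p_i(1-p_i)]$.

Let $W$ be the union of $m=\lceil1/(4\theta)\rceil$ independent copies of $A$. Conditional on the earlier coordinates of all the copies, $i\in W$ with probability $u=1-\prod_j(1-p_i^j)$. Since $u\ge\sum_jp_i^j\prod_{l\ne j}(1-p_i^l)$, independence and Jensen's inequality give
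$$\mathbb E[u(1-u)]\ge m\,\mathbb E[p_i(1-p_i)]\,(1-\theta)^{2(m-1)}\ge\frac m2\,\mathbb E[p_i(1-p_i)].$$
The binary entropy of $u$ is at least $2u(1-u)$. By the chain rule, and because conditioning reduces entropy, $\operatorname{Ent}(W)\ge mG$.

A set shattered by unions of members of $\mathcal F$ is a star of $\mathcal F$. By Sauer's lemma there are thus at most $(\sigma+1)^s$ such unions. It follows that $G\le4\theta s\ln(\sigma+1)$.

Finally, let $q=\min\{p_i,1-p_i\}\le2p_i(1-p_i)$. The binary entropy of $p_i$ is at most $q\ln(e/q)$, which is at most $q\ln\sigma+1/\sigma$ by concavity. Summing over $i$ gives $\operatorname{Ent}(A)\le2G\ln\sigma+1$. ∎

**Lemma D.4 (Noisy pools).** Let $\mathcal F$ be a family on a finite set $X$ with $s(\mathcal F)\le s$, and let $\tau\in(0,1]$. Call a pair $(h,A)\in[0,1]^X\times\mathcal F$ *admissible* if $h\ge\tau$ on $A$ and $\sum_{x\in A}h(x)\ge32k$. Suppose the labels $V_x\sim\mathrm{Bernoulli}(h(x))$ are independent. There is a single randomized procedure that makes at most $Q/\tau$ queries and, for every admissible pair, finds $k$ positives with probability at least $13/16$.

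*Proof.* **Step 1: Shrinking the pool.** Let $K=\lceil32k/\tau\rceil$. Remove $K$ hitting sets in succession, each time applying Lemma D.2 to the trace on the remaining points. Every member of $\mathcal F$ either lies inside the removed set or meets it in at least $K$ points. Restricting to the removed set therefore preserves admissibility. We may thus assume $\tau|X|\le\tau sK\le33sk$.

**Step 2: A greedy rule.** There are finitely many deterministic procedures. By the minimax theorem, it suffices to handle each finitely supported prior on admissible pairs.

At step $t$, let $X_t$ be the set of unqueried points. Let $x\in X_t$ maximize the posterior probability of belonging to $A$, and call that probability $\theta$. Stop if $k$ positives have been found, if $X_t$ is empty, or if $\theta<1/(16s)$. Otherwise query $x$.

Call the step *productive* if the posterior probability of $V_x=1$ is at least $\tau/6$. At most $k$ positives are found, so the expected number of productive steps is at most $6k/\tau$.

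To count the other steps, define
$$\Psi_t=\min_{\widehat A}\Big\{\operatorname{Ent}(\widehat A)+\tau\,\mathbb E\big|\widehat A\,\triangle\,(A\cap X_t)\big|\Big\}.$$
The minimum is over all functions $\widehat A$ of $(h,A)$ whose values are subsets of $X_t$. In this definition and in Steps 3 and 4, everything is conditional on the current history.

**Step 3: The potential is small.** Sample a list $S$ of $\sigma=33s^2k-1$ independent uniform points of $X_t$. Let $\widehat A=L(S\setminus A)$, computed in $\mathcal F|_{X_t}$. This set contains $A\cap X_t$. Lemma C.1, with labels given by membership in $A$, shows that
$$\tau\,\mathbb E|\widehat A\setminus A|\le\frac{\tau|X_t|\,s}{\sigma+1}\le1.$$
Fix an $S$ for which this bound holds. Then $\widehat A$ is a function of $A\cap S$, so Lemma D.3 gives $\Psi_t\le8\theta s\Lambda^2+2$. At any step that makes a query, $\theta s\ge1/16$. Since $\Lambda^2\ge12$,
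$$1+\Psi_t\le12\,\theta s\Lambda^2.\tag{2}$$

**Step 4: The potential falls.** Let $\widehat A$ attain $\Psi_t$, and put $\beta=\Pr(x\in\widehat A\triangle A)$. Using $\widehat A\setminus\{x\}$ at the next step shows that
$$\mathbb E[\Psi_{t+1}]\le\Psi_t-I(\widehat A;V_x)-\tau\beta,$$
where $I$ is mutual information. In particular, the potential never increases in expectation.

Suppose the step is unproductive. If $\beta\ge\theta/3$, the expected decrease is at least $\theta\tau/3$. Otherwise $\Pr(x\in\widehat A)\ge2\theta/3$ and $\Pr(x\in A\mid x\in\widehat A)\ge2/3$. Then $\Pr(V_x=1\mid x\in\widehat A)\ge2\tau/3$, whereas $\Pr(V_x=1)<\tau/6$. The relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. Hence
$$I(\widehat A;V_x)\ge I(\mathbf 1[x\in\widehat A];V_x)\ge\frac{2\theta}3\Big(\sqrt{2\tau/3}-\sqrt{\tau/6}\Big)^2=\frac{\theta\tau}9.$$

By concavity and (2), each unproductive step lowers $\ln(1+\Psi_t)$ by at least $\tau/(108s\Lambda^2)$ in expectation, and no step raises it in expectation. This quantity is nonnegative, and before the first query it is at most $\ln(12s\Lambda^2)\le2\Lambda$. The expected number of unproductive steps is therefore at most $216s\Lambda^3/\tau$.

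**Step 5: The success probability.** The rule finds $k$ positives within $Q/\tau$ queries unless one of three events occurs. Each has probability at most $1/16$.

- The rule makes more than $Q/\tau$ queries. This is bounded by Markov's inequality.
- The set $A$ contains fewer than $k$ positives. This is bounded by Chebyshev's inequality, since given $(h,A)$ the count has mean at least $32k$ and variance at most its mean.
- The rule stops with $\theta<1/(16s)$ while $A\cap X_t\ne\emptyset$. This is bounded by a union bound over the hitting set of Lemma D.2.

Truncating the rule at $Q/\tau$ queries completes the proof. ∎

**Proof of Theorem 5.1.** Run rounds $b=1,2,4,\dots$, skipping those with $b<\gamma Q$. In round $b$, generate $b$ fresh draws and apply Lemma D.4 with parameter $\tau_b=\gamma Q/b$. The round costs at most $2b$.

Suppose $b\ge b_0=\max\{\gamma Q/\tau,\ 64k/p\}$. Then $h^\star\ge\tau_b$ on $g$. By Chebyshev's inequality, the sum of $g(Z_i)h^\star(Z_i)$ over the round is at least $32k$ with probability at least $15/16$. The round therefore succeeds with probability at least $\frac{15}{16}\cdot\frac{13}{16}>\frac34$. Lemma D.1 gives $\mathbb E[J]\le12b_0$, which proves the first claim.

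If $h^\star\in\widetilde{\mathcal H}$, take $\tau=\tau^\star$ and $g=\{h^\star\ge\tau^\star\}\in\mathcal H$. Theorem 3.1 gives $\gamma/\tau=J_1^\star$ and $p\ge\mathbb E[(h^\star-\tau^\star)_+]=1/J_1^\star$. Hence $\mathbb E[J]=O(k+s\ln^3(2s))\,J_1^\star$. ∎

## E Appendix of Section 6

**Proof of Theorem 6.1.** The first inequality holds because $\mathcal H\subseteq\widetilde{\mathcal H}$.

For the second, take a star of size $m=\min\{s,\lceil\gamma\rceil\}$ and let $\mathcal D$ be uniform on it. Let the target be the witness of a uniformly random point of the star. For each target, $J_k^\star=k(m+\gamma)\le3\gamma k$.

Every policy needs at least $km$ draws in expectation and makes $k$ successful verifications. Until its first success, the order in which it tries the $m$ features does not depend on the target. A policy with finite expected cost therefore makes at least $(m-1)/2$ failures on average. So some target has $\mathbb E[J]\ge J_k^\star+\gamma(m-1)/2$. Dividing by $J_k^\star$ gives the bound. ∎

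**Proof of Theorem 6.3.** Let $p$ be the positive mass of the target. Verifying every draw has expected cost $k(1+\gamma)/p\le(1+\gamma)J_k^\star$.

**Finite VC dimension.** We use the one-inclusion predictor of [HLW94]. Given $m$ i.i.d. examples labeled by a concept from a class of VC dimension $d$, it returns a classifier with expected error at most $2d/(m+1)$.

In round $b$, put $m=\lfloor b/\gamma\rfloor$. Generate and verify $m$ draws, and train the predictor on them. Then generate $b$ fresh draws and verify those predicted positive, in order, up to a limit of $m$. The round costs at most $4b$.

Suppose $b\ge b_0=64(\gamma d/p+J_k^\star)$. Then $m\ge32(d/p+k)$. By Markov's inequality, the classifier has error at most $p/2$ with probability at least $7/8$. In that case its true positive mass is at least $p/2$ and its false positive mass is at most $p/2$.

On an unlimited fresh stream, such a classifier yields $k$ positives after at most $2k/p$ draws and $2k$ verifications in expectation. The probability of exceeding either limit of the round is at most $2k/(pb)+2k/m\le1/8$. The round therefore succeeds with probability at least $3/4$. By Lemma D.1 and $J_k^\star\ge k/p$,
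$$\mathbb E[J]\le24b_0\le1536\,(1+\gamma d/k)\,J_k^\star.$$

**Infinite VC dimension.** Put $q=\lceil\gamma\rceil$ and $b=\gamma kq/2$. Let $\mathcal D$ be uniform on a shattered set that is divided into blocks of size $q$. The target has one positive point in each block, chosen independently and uniformly. Then $J_k^\star=k(q+\gamma)\le3\gamma k$.

Take enough blocks that the first $\lfloor b\rfloor$ draws lie in distinct blocks with probability at least $1/2$. Conditional on any such draws, their labels are independent $\mathrm{Bernoulli}(1/q)$ variables.

Within cost $b$, a policy sees only these draws and verifies at most $kq/2$ of them. It finds at most $k/2$ positives in expectation, so it meets the quota with conditional probability at most $1/2$. Some target therefore has
$$\mathbb E[J]\ge b/4\ge(\gamma/24)\,J_k^\star.\qquad∎$$
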